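# Certified Koopman Forecasts under Transient Growth: Residual Cancellation and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman mode decomposition forecasts an observable by iterating a Galerkin matrix, and every iteration leaves a residual outside the dictionary. Conradie, Boullé, Loiseau, Brunton and Colbrook bounded the accumulated error. Their bounds contain quantities that the one-step matrices do not determine, and their computable versions are first-order approximations. We determine what can be rigorously certified from the one-step matrices and bounds $\|\mathcal K^k\|\le\beta_k$. On $L^2$, the residuals may be added with their phases: up to logarithmic factors, the error is bounded by a computable norm of the weighted residual polynomial. This holds for every map with a bounded Koopman operator, is sharp up to logarithms for every residual sequence, and can improve on the triangle inequality by a factor of order $\sqrt n/\log^2n$ after $n$ steps. It is false for general Hilbert space operators. For those, including Perron–Frobenius operators on reproducing kernel Hilbert spaces, we give a semidefinite program of polynomial size. Its value bounds the error and is attained by a system with the same matrices and power bounds $(1+\epsilon)\beta_k$. Both certificates tolerate random sampling, with a sample size independent of the horizon.

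## 1. Introduction

The Koopman operator replaces nonlinear motion of states by linear motion of observables [4]. Extended dynamic mode decomposition (EDMD) compresses it to the span of a finite dictionary [20]. Powers of the resulting matrix give the forecasts of the Koopman mode decomposition (KMD). Since the span is seldom invariant, these forecasts carry a projection error.

Conradie et al. [7, Theorem 4.1] bound this error for arbitrary dictionaries and horizons. They give one inequality suited to $\|\mathcal K\|\approx1$, and a second for transient growth, where $\|\mathcal K^k\|\ll\|\mathcal K\|^k$. Three difficulties remain.

- *Computability.* Both inequalities involve the distances of the true iterates from the dictionary. The computable substitutes in [7] can fall below the true error.
- *Cancellation.* Under transient growth, the individual errors are combined by the triangle inequality, which ignores their relative phases.
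- *Sharpness.* Equality in one example does not show that a bound is efficient for the data at hand.

These lead to the following question.

> *Given the one-step matrices and bounds on the powers of the operator, how large can the $n$-step error be?*

The answer depends on the function space.

(i) On $L^2$, we identify the worst error for each residual sequence up to logarithmic factors. The proof uses the fact that $\mathcal K$ is a composition operator, and the conclusion fails without it.

(ii) On a general Hilbert space, which is the setting of [7, Theorem 4.1], we compute the worst error for each data set, up to an arbitrarily small relaxation of the power bounds.

(iii) We show that both certificates can be evaluated on sampled matrices.

**Table 1.** The certificates of this paper.

| Setting | Pseudocode | Validity | Sharpness |
|---|---|---|---|
| Koopman operators on $L^2$ | Algorithm 3.1 | Theorem 3.1(a),(b) | Theorem 3.1(c) |
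| General operators, kernel methods | Algorithm 4.1 | Theorem 4.1(a) | Theorem 4.1(b),(c) |

Section 2 fixes notation and reviews earlier work. Sections 3, 4 and 5 treat (i), (ii) and (iii). Section 6 compares the bounds on analytic examples.

## 2. Dynamical systems and snapshot data

We consider a system $x_{k+1}=F(x_k)$ on a state space $\mathcal X$, observed through pairs $(x^{(i)},F(x^{(i)}))$.

### 2.1. Koopman and Perron–Frobenius operators

The Koopman operator $\mathcal Kg=g\circ F$ is assumed bounded. We write $T$ for the operator being approximated and $\mathcal H$ for its Hilbert space.

*Square-integrable functions.* Here $\mathcal H=L^2(\mathcal X,\omega)$, with $\omega$ $\sigma$-finite and $F$ measurable, and $T=\mathcal K$. The measure need not be invariant, and $F$ need not be invertible.

*Reproducing kernel Hilbert spaces (RKHS).* Here $T=\mathcal K^*$, which acts on kernel functions by $T\mathfrak K_x=\mathfrak K_{F(x)}$. The dictionary consists of the functions $\mathfrak K_{x^{(i)}}$.

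### 2.2. Projection errors

Let $\psi_1,\dots,\psi_N$ be linearly independent, with span $\mathcal V_N$ and orthogonal projection $\mathcal P$. The one-step matrices of [2, 6] are
$$
\mathbf G_{jk}=\langle\psi_k,\psi_j\rangle,\qquad \mathbf A_{jk}=\langle T\psi_k,\psi_j\rangle,\qquad \mathbf L_{jk}=\langle T\psi_k,T\psi_j\rangle,
$$
and $\mathbf K=\mathbf G^{-1}\mathbf A$. They are taken to be exact until Section 5.

Let $g\in\mathcal V_N$ have coefficient vector $\mathbf g$. The KMD forecasts are $g_j=(\mathcal PT)^jg$, the error is $e_n=T^ng-g_n$, and the residuals are $r_j=Tg_j-g_{j+1}$. All inner products of residuals are computable:
$$
\langle r_j,r_i\rangle=(\mathbf K^i\mathbf g)^*(\mathbf L-\mathbf K^*\mathbf G\mathbf K)\mathbf K^j\mathbf g. \tag{2.1}
$$

With $d_k=\|(I-\mathcal P)T^kg\|$, the main theorem of [7] states that
$$
\|e_n\|\le\min\Bigg\{\Big(\sum_{j=0}^{n-1}\|\mathcal PT\|^{2j}d_{n-j}^2\Big)^{1/2},\ \sum_{j=0}^{n-1}\|(\mathcal PT)^j\|\,d_{n-j}\Bigg\}. \tag{2.2}
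$$
For computation, [7] replaces $d_k$ by $\|r_{k-1}\|$ and $\mathcal PT$ by its restriction to $\mathcal V_N$. We denote this first-order estimate by $E_n^{\rm fo}$.

Suppose that $\|T^k\|\le\beta_k$. Telescoping gives the standard rigorous alternative
$$
e_n=\sum_{k=0}^{n-1}T^k\rho_k,\qquad \rho_k:=r_{n-1-k}, \tag{2.3}
$$
$$
\|e_n\|\le\sum_{k=0}^{n-1}\beta_k\|\rho_k\|. \tag{2.4}
$$
Identity (2.3) holds for any sequence $g_j$ with $g_0=g$. If $g\notin\mathcal V_N$, one starts from $g_0=\mathcal Pg$ and appends the term $\rho_n=g-g_0$. Some prior bound on $T$ is unavoidable: $e_2=r_1+Tr_0$, and the matrices say nothing about $T$ on $\mathcal V_N^\perp$.

### 2.3. Related work

*Koopman error bounds.* Haseli and Cortés [11] identify the worst relative one-step error through a principal angle. Recent multi-step analyses propagate residuals through matrix powers [12, 18], as is customary for reduced basis methods [9]. Drmač [8] instead interprets residuals as backward errors and uses shadowing. We know of no multi-step Koopman bound with a matching lower bound for each data set.

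*Functional calculus.* For contractions, von Neumann's inequality and the unitary dilation theorem [17] give $\|p(T)\|\le\max_{|z|=1}|p(z)|$. If $\sup_k\|T^k\|\le b$ and $\deg p\le n$, Peller's theorem [13] (see also [10]) gives the same estimate with a factor $O(b^2\log n)$. Because of the square, this gains nothing over the triangle inequality once $b\gtrsim\sqrt n$. Theorem 3.1 charges each term only the first power of its own bound $\beta_k$, apart from logarithms. Its proof combines transference [5], the stopping-time argument of Carleson's embedding theorem, and the Rademacher–Menshov inequality. Multiplier theorems for invertible separation-preserving operators under two-sided boundedness assumptions appear in [1]. The change of measure in Theorem 3.1(b) adapts the classical renorming of power-bounded weighted shifts [16].

*Worst-case analysis.* Under a single norm constraint, exact semidefinite programs follow from interpolation conditions for linear operators [3]. The case $s=1$ of Theorem 4.1 is an instance of that principle. For more general operator constraints, moment relaxations converge by compactness [14], an argument that gives no rate. The new ingredient in Section 4 is an extension lemma that handles all the power bounds at once, with an explicit rate.

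## 3. Error bounds for Koopman mode decompositions on $L^2$

### 3.1. Adding residuals with their phases

Let $u=(u_0,\dots,u_{n-1})$ be vectors in a finite-dimensional Hilbert space $E$, and put $u(z)=\sum_kz^ku_k$. Define
$$
\Phi(u)^2=\min\{\operatorname{tr}X:\ X\succeq u(z)u(z)^*\ \text{ for all }|z|=1\}, \tag{3.1}
$$
where $X$ ranges over self-adjoint operators on $E$. The minimum exists by compactness. Compressing $X$ to the span of the $u_k$ shows that $\Phi(u)$ depends only on their Gram matrix. We write $\beta\rho=(\beta_k\rho_k)_k$.

**Theorem 3.1 (KMD projection error on $L^2$).** *Let $\kappa>0$ and $1\le b_0\le\dots\le b_{n-1}=b$. Set*
$$
\beta_k=\kappa^kb_k,\qquad \Lambda=\log_2(4n)\,\log_2(2nb^4).
$$

*(a) If $\|\mathcal K^k\|\le\beta_k$ for $0\le k<n$, then for all $\rho_0,\dots,\rho_{n-1}\in L^2(\mathcal X,\omega)$,*
$$
\Big\|\sum_{k=0}^{n-1}\mathcal K^k\rho_k\Big\|\le4\Lambda\,\Phi(\beta\rho). \tag{3.2}
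$$
*In particular, for the residuals in (2.3), $\|e_n\|\le4\Lambda\,\Phi(\beta\rho)$.*

*(b) Suppose that $b_0=b$ and $\|\mathcal K^k\|\le b\kappa^k$ for all $k\ge0$. If $b=1$, or if $F$ is injective and maps measurable sets to measurable sets, then $4\Lambda$ can be replaced by $1$.*

*(c) Suppose that $b_0=1$ and $b_{j+k}\le b_jb_k$ for $j+k<n$. For any Hilbert space vectors $\rho_k$, there are an invertible system with $\|\mathcal K^k\|\le\beta_k$ for $0\le k<n$, and observables $\rho_k'$ with the same Gram matrix, such that*
$$
\Big\|\sum_{k=0}^{n-1}\mathcal K^k\rho_k'\Big\|\ge\Lambda^{-1}\Phi(\beta\rho).
$$

For every bounded $\mathcal K$ and every $\kappa$, the choice $b_k=\max_{j\le k}\kappa^{-j}\|\mathcal K^j\|$ satisfies the conditions in (a) and (c). The proof needs two lemmas, both built from classical arguments. The duality in the first is that of quantum hypothesis testing [21].

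**Lemma 3.2.** *Let $q$ be the dimension of the span of the $u_k$.*

*(i) There are vectors $f_1,\dots,f_q$ and rows $\mathbf a_k=(a_{k,1},\dots,a_{k,q})$ such that*
$$
u_k=\sum_ia_{k,i}f_i,\qquad \sum_i\|f_i\|^2=\Phi(u)^2,\qquad \max_{|z|=1}\Big\|\sum_kz^k\mathbf a_k\Big\|\le1 .
$$

*(ii) Every contraction $T$ on a Hilbert space containing $E$ satisfies $\|\sum_kT^ku_k\|\le\Phi(u)$. Moreover, $\Phi(u)=\sup\|\sum_kU^k\iota u_k\|$, taken over all $p$, all unitaries $U$ on $\mathbb C^p$ and all isometries $\iota:E\to\mathbb C^p$.*

*(iii) $\Phi$ is a norm, $\Phi(Cu)\le\|C\|\Phi(u)$ for every linear map $C$, and*
$$
\max_{|z|=1}\|u(z)\|\le\Phi(u)\le\min\Big\{\sum_k\|u_k\|,\ \sqrt q\max_{|z|=1}\|u(z)\|\Big\}. \tag{3.3}
$$

*Proof.* (i) Take $E$ to be the span, with orthonormal basis $(\delta_i)$, and let $X$ be a minimizer. Averaging over $z$ gives $X\succeq\sum_ku_ku_k^*$, so $X$ is invertible. Put $f_i=X^{1/2}\delta_i$ and $a_{k,i}=\langle X^{-1/2}u_k,\delta_i\rangle$. The constraint in (3.1) says that $\|X^{-1/2}u(z)\|\le1$.

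(ii) Let $a_i(z)=\sum_ka_{k,i}z^k$, so that $\sum_kT^ku_k=\sum_ia_i(T)f_i$. If $T$ is unitary, the spectral theorem gives $\sum_ia_i(T)a_i(T)^*\preceq I$, and the bound follows. The nonnegative powers of any contraction are compressions of the powers of one unitary [17, Chapter I]. Hence the bound holds for contractions.

For a finite subset $Z$ of the circle, semidefinite duality gives
$$
\min\{\operatorname{tr}X: X\succeq u(z)u(z)^*,\ z\in Z\}=\max\Big\{\sum_{z\in Z}u(z)^*\Pi_zu(z):\Pi_z\succeq0,\ \sum_z\Pi_z=I\Big\},
$$
since both programs are strictly feasible. The objective on the right equals $\|\sum_kU^k\iota u_k\|^2$ for $\iota v=(\Pi_z^{1/2}v)_z$ and $U=\bigoplus_zzI$. As $Z$ becomes dense, the left side tends to $\Phi(u)^2$ by uniform continuity of $u(z)u(z)^*$.

(iii) Subadditivity, homogeneity and the bound by $\sum_k\|u_k\|$ follow from (ii). Taking traces in (3.1) gives the lower bound. Choosing $X=\max_z\|u(z)\|^2I$ on the span gives the other upper bound. Finally, $CXC^*$ is feasible for $Cu$ whenever $X$ is feasible for $u$. ∎

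**Lemma 3.3 (Rademacher–Menshov).** *Let $\mathbf a_k$ be as in Lemma 3.2(i), with $\mathbf a_k=0$ for $k\notin[0,n-1]$. For all $\mathbf y_0,\dots,\mathbf y_{2n-2}\in\mathbb C^q$,*
$$
\sum_{i=0}^{n-1}\max_t\Big|\sum_{\tau\ge t}\mathbf a_{\tau-i}\mathbf y_\tau\Big|^2\le\log_2^2(4n)\sum_\tau\|\mathbf y_\tau\|^2 .
$$

*Proof.* For an index interval $I$, the sums $\sum_{\tau\in I}\mathbf a_{\tau-i}\mathbf y_\tau$ are Fourier coefficients of $(\sum_kz^k\mathbf a_k)(\sum_{\tau\in I}z^{-\tau}\mathbf y_\tau)$. By Parseval's identity, their squared moduli sum over $i$ to at most $\sum_{\tau\in I}\|\mathbf y_\tau\|^2$.

Partition the indices into dyadic intervals, counting down from $2n-2$. At most $\log_2(4n)$ lengths are needed, and each tail $\{\tau\ge t\}$ is a disjoint union of at most one interval of each length. Apply Cauchy–Schwarz to this decomposition, and then sum the Parseval bound over all dyadic intervals. Each step costs one factor $\log_2(4n)$. ∎

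*Proof of Theorem 3.1(a).* Apply Lemma 3.2(i) to $\beta\rho$, and let $\mathbf f=(f_1,\dots,f_q)^\top$. The function to be estimated is
$$
e=\sum_{k=0}^{n-1}\beta_k^{-1}\mathbf a_k\,\mathbf f\circ F^k,\qquad\text{where }\int\|\mathbf f\|^2\,d\omega=\Phi(\beta\rho)^2 .
$$

*Step 1: trajectories with staggered starting times.* Since $\omega(F^{-k}A)\le\|\mathcal K^k\|^2\omega(A)$, there are densities $m_k\ge0$ with
$$
\omega(F^{-k}A)=\kappa^{2k}\int_Am_k\,d\omega .
$$
We choose versions satisfying $m_k\le b_k^2$ for $k<n$ and, by submultiplicativity of the operator norm, $m_k\le b^4$ for $k\le2n-2$.

On $\mathcal Y=\{0,\dots,n-1\}\times\mathcal X$, let $\mu_i$ be the measure $\kappa^{2i}\omega$ placed on $\{i\}\times\mathcal X$, and let $\mu=\sum_i\mu_i$. We regard $(j,x)\in\mathcal Y$ as a trajectory that starts from $x$ at time $j$. Its position at time $t\ge j$ is $x_t=F^{t-j}(x)$.

For $0\le t\le2n-2$ and measurable $A\subset\mathcal X$, put $[A]_t=\{(j,x):j\le t,\ x_t\in A\}$. Then
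$$
\mu_i([A]_t)=\kappa^{2t}\int_Am_{t-i}\,d\omega\quad(i\le t),\qquad \mu([A]_t)=\kappa^{2t}\int_A\bar m_t\,d\omega, \tag{3.4}
$$
where $\bar m_t=\sum_{j=0}^{\min(t,n-1)}m_{t-j}\le nb^4$.

*Step 2: splitting by density.* For each $t$, the sets
$$
\mathcal X_{t,\nu}=\{2^\nu\le\max(1,\bar m_t)<2^{\nu+1}\},\qquad \nu=0,1,\dots,\lfloor\log_2(nb^4)\rfloor,
$$
partition $\mathcal X$. There are at most $D=\log_2(2nb^4)$ values of $\nu$. If $0\le i<n$ and $0\le t-i<n$, then on $\mathcal X_{t,\nu}$,
$$
m_{t-i}\le\min\{b_{t-i}^2,\bar m_t\}\le\frac{b_{t-i}^2\,\bar m_t}{\max(1,\bar m_t)}\le2^{-\nu}b_{t-i}^2\,\bar m_t .
$$
For these $i$ and $t$, (3.4) therefore gives
$$
\mu_i([A]_t)\le2^{-\nu}b_{t-i}^2\,\mu([A]_t)\qquad\text{whenever }A\subset\mathcal X_{t,\nu}. \tag{3.5}
$$

Define $\mathbf y_t^\nu=\kappa^{-t}\mathbf f(x_t)$ on $[\mathcal X_{t,\nu}]_t$, and $\mathbf y_t^\nu=0$ elsewhere on $\mathcal Y$. For $0\le i<n$ and $i\le t\le i+n$, define functions on $\mathcal Y$ by
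$$
Z_{i,t}^\nu=\sum_{\tau=t}^{i+n-1}\frac{\mathbf a_{\tau-i}\mathbf y_\tau^\nu}{b_{\tau-i}},\qquad s_{i,t}^\nu=\sum_{\tau=t}^{i+n-1}\mathbf a_{\tau-i}\mathbf y_\tau^\nu,\qquad S_i^\nu=\max_t|s_{i,t}^\nu| .
$$
At the point $(i,x)$ we have $\sum_\nu Z_{i,i}^\nu=\kappa^{-i}e(x)$. By Cauchy–Schwarz,
$$
n\|e\|^2\le D\sum_\nu\sum_{i=0}^{n-1}\int|Z_{i,i}^\nu|^2\,d\mu_i . \tag{3.6}
$$

*Step 3: a stopping time replaces $\mu_i$ by $\mu$.* Fix $i$ and $\nu$, and drop the superscript. For $i\le t<i+n$, summation by parts gives
$$
Z_{i,t}=\frac{s_{i,t}}{b_{t-i}}-\sum_{\tau=t+1}^{i+n-1}\Big(\frac1{b_{\tau-1-i}}-\frac1{b_{\tau-i}}\Big)s_{i,\tau}.
$$
Since $(b_k)$ is nondecreasing, $|Z_{i,t}|\le2S_i/b_{t-i}$.

For $\alpha>0$, let $\mathcal B_t$ be the set on which $t$ is the largest index with $|Z_{i,t}|>\alpha$. These sets are disjoint and cover $\{|Z_{i,i}|>\alpha\}$. On $\mathcal B_t$ we have $Z_{i,t}\ne Z_{i,t+1}$, so $\mathbf y_t\ne0$. Hence $\mathcal B_t\subset[\mathcal X_{t,\nu}]_t$.

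On $[\mathcal X]_t$, every $\mathbf y_\tau$ with $\tau\ge t$ is a measurable function of $x_t$ alone, because $x_\tau=F^{\tau-t}(x_t)$. Thus $\mathcal B_t=[A_t]_t$ for a measurable $A_t\subset\mathcal X_{t,\nu}$, and (3.5) applies. On $\mathcal B_t$ we also have $1\le b_{t-i}\le\min\{b,2S_i/\alpha\}$. Consequently,
$$
\mu_i\{|Z_{i,i}|>\alpha\}\le2^{-\nu}\sum_t\int_{\mathcal B_t}b_{t-i}^2\,d\mu\le2^{-\nu}\int_{\{2S_i\ge\alpha\}}\min\{b,2S_i/\alpha\}^2\,d\mu .
$$
Multiply by $2\alpha$ and integrate over $\alpha>0$. Since
$$
\int_0^{2S}2\alpha\min\{b,2S/\alpha\}^2\,d\alpha=4S^2(1+2\ln b)\le4DS^2,
$$
Tonelli's theorem yields
$$
\int|Z_{i,i}^\nu|^2\,d\mu_i\le4D\,2^{-\nu}\int(S_i^\nu)^2\,d\mu . \tag{3.7}
$$

*Step 4: summation.* The measure on the right of (3.7) does not depend on $i$, so Lemma 3.3 can be applied at each point of $\mathcal Y$. By (3.4),
$$
\int\|\mathbf y_t^\nu\|^2\,d\mu=\int_{\mathcal X_{t,\nu}}\|\mathbf f\|^2\,\bar m_t\,d\omega\le2^{\nu+1}\int_{\mathcal X_{t,\nu}}\|\mathbf f\|^2\,d\omega .
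$$
Combining these facts with (3.6) and (3.7),
$$
n\|e\|^2\le8D^2\log_2^2(4n)\sum_{t=0}^{2n-2}\sum_\nu\int_{\mathcal X_{t,\nu}}\|\mathbf f\|^2\,d\omega\le16\,n\Lambda^2\,\Phi(\beta\rho)^2 . \qquad∎
$$

*Proof of Theorem 3.1(b).* If $b=1$, apply Lemma 3.2(ii) to $\mathcal K/\kappa$. In the injective case, let $\tilde\omega$ have density $\sup_{k\ge0}m_k$ with respect to $\omega$. Then $\omega\le\tilde\omega\le b^2\omega$.

Given a measurable set $A$ and an integer $p$, partition $F^{-1}A$ into measurable sets $A_0,\dots,A_p$ such that $m_k=\max_{j\le p}m_j$ on $A_k$. By injectivity, the sets $F(A_k)\subset A$ are disjoint and $A_k=F^{-1}(F(A_k))$. Therefore
$$
\int_{F^{-1}A}\max_{j\le p}m_j\,d\omega=\sum_k\kappa^{-2k}\omega(F^{-k}A_k)=\kappa^2\sum_k\int_{F(A_k)}m_{k+1}\,d\omega\le\kappa^2\tilde\omega(A).
$$
Letting $p\to\infty$ shows that $\mathcal K/\kappa$ is a contraction on $L^2(\tilde\omega)$. Apply Lemma 3.2(ii) in that space. The identity map $L^2(\omega)\to L^2(\tilde\omega)$ has norm at most $b$, so Lemma 3.2(iii) gives
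$$
\|e\|_{L^2(\omega)}\le\|e\|_{L^2(\tilde\omega)}\le b\,\Phi((\kappa^k\rho_k)_k)=\Phi(\beta\rho). \qquad∎
$$

*Proof of Theorem 3.1(c).* We may assume that $\rho\ne0$. Let $u^{(t)}_k=\kappa^k\rho_k$ for $k\ge t$, and $u^{(t)}_k=0$ otherwise. With $b_{-1}=0$,
$$
\beta\rho=\sum_{t=0}^{n-1}(b_t-b_{t-1})u^{(t)},\qquad\sum_{t=0}^{n-1}\frac{b_t-b_{t-1}}{b_t}\le1+\ln b .
$$
Since $\Phi$ is a norm, some $t$ satisfies
$$
b_t\Phi(u^{(t)})\ge\frac{\Phi(\beta\rho)}{1+\ln b}. \tag{3.8}
$$

On $\ell^2(\mathbb Z)$, define $R\delta_j=w_j\delta_{j+1}$, where $w_j=b_{j+1}/b_j$ for $0\le j<t$ and $w_j=1$ otherwise. Monotonicity and submultiplicativity give $\|R^k\|\le b_k$ for $k<n$.

Following Landau's classical device, let $c_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{i+j=k}c_ic_j=1$, and $c_i^2\le1/(\pi i)$ for $i\ge1$. Put $\phi=\sum_{i=0}^{n-1}c_i\delta_{-i}$ and $\phi'=\sum_{i=0}^{n-1}c_i\delta_{t+i}$. Then
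$$
\langle R^k\phi,\phi'\rangle=b_t\mathbf 1_{\{k\ge t\}}\quad(0\le k<n),\qquad\|\phi\|^2=\|\phi'\|^2\le1+\tfrac1\pi(1+\ln n)<\log_2(4n).
$$

For $U$ and $\iota$ as in Lemma 3.2(ii), set $T=\kappa R\otimes U$ and $\rho_k'=\phi\otimes\iota\rho_k/\|\phi\|$. Pairing the first tensor factor with $\phi'/\|\phi'\|$ gives
$$
\Big\|\sum_kT^k\rho_k'\Big\|\ge\frac{b_t}{\|\phi\|^2}\Big\|\sum_kU^k\iota u_k^{(t)}\Big\| .
$$
By (3.8) and the strict inequality above, the right side is at least $\Phi(\beta\rho)/\Lambda$ for suitable $U$ and $\iota$.

Finally, the unitary $\delta_j\otimes v\mapsto\delta_j\otimes U^{-j}v$ conjugates $T$ to $\kappa R\otimes I$. In the basis of normalized indicator functions, this is the Koopman operator of $F(j,i)=(j-1,i)$ on $\mathbb Z\times\{1,\dots,p\}$, with point masses satisfying $\omega_{j+1}=\kappa^2w_j^2\omega_j$. ∎

### 3.2. Computing the bound

Let $\mathbf U$ be any matrix with $n$ columns such that $(\mathbf U^*\mathbf U)_{jk}=\langle u_k,u_j\rangle$. Then $\Phi(u)^2$ is the value of the finite semidefinite program
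$$
\min\operatorname{tr}X\quad\text{subject to}\quad\begin{pmatrix}X&\mathbf U\\\mathbf U^*&Y\end{pmatrix}\succeq0,\qquad\sum_iY_{i,i+k}=\mathbf 1_{\{k=0\}}\quad(0\le k<n). \tag{3.9}
$$
To see this, let $v=(1,z,\dots,z^{n-1})^\top$ with $|z|=1$. A feasible pair has $v^*Yv=1$, so a Schur complement gives the constraint in (3.1).

Conversely, start from Lemma 3.2(i). The Fejér–Riesz theorem lets us append one component to the rows $\mathbf a_k$ so that $\|\sum_kz^k\mathbf a_k\|=1$ on the circle. Take $f_{q+1}=0$. Then $X=\sum_if_if_i^*$ and $Y_{jk}=\sum_i\overline{a_{j,i}}a_{k,i}$ are feasible, and $\operatorname{tr}X=\Phi(u)^2$.

Often no optimization is needed. The residuals span a space of dimension at most $\dim(\mathcal K\mathcal V_N)-\dim(\mathcal K\mathcal V_N\cap\mathcal V_N)$. This is the number of nonzero principal angles between $\mathcal V_N$ and $\mathcal K\mathcal V_N$. For a delay dictionary $\{\psi,\mathcal K\psi,\dots,\mathcal K^{N-1}\psi\}$ it is at most one, so (3.3) gives
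$$
\Phi(\beta\rho)=\max_{|z|=1}\Big\|\sum_{k=0}^{n-1}\beta_kz^kr_{n-1-k}\Big\| .
$$

> **Algorithm 3.1.** Certified KMD error on $L^2$.
>
> **Input:** $\mathbf G,\mathbf A,\mathbf L,\mathbf g,n$, and bounds $\beta_k$ as in Theorem 3.1.
> 1. Form the Gram matrix of $\beta\rho$ from (2.1).
> 2. Compute $\Phi(\beta\rho)$ from (3.9), or bound it by (3.3).
> 3. Multiply by $4\Lambda$, unless Theorem 3.1(b) applies.
>
> **Output:** The smaller of this number and the right side of (2.4).

### 3.3. The role of the composition structure

For general operators with large transient growth, cancellation among the residuals gives essentially no improvement over (2.4).

**Proposition 3.4.** *Let $n\ge2$ and $b\ge2\sqrt n$. For any $\rho_0,\dots,\rho_{n-1}\in E$, there is an operator $T$ on $E\oplus\mathbb C^n$ with $\sup_k\|T^k\|\le b$ and*
$$
\Big\|\sum_kT^k\rho_k\Big\|\ge\frac b2\sum_{k=1}^{n-1}\|\rho_k\| .
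$$

*Proof.* Let $\delta_0,\dots,\delta_{n-1}$ be the standard basis of $\mathbb C^n$. For $1\le k<n$, put $v_k=\delta_k+\rho_k/\|\rho_k\|$, omitting the second term if $\rho_k=0$. Put $v_k=0$ for $k\ge n$.

Define $T^*=0$ on $E$, $T^*\delta_0=(b/2)v_1$, and $T^*\delta_j=v_{j+1}$ for $j\ge1$. For $k\ge1$, we then have $T^{*k}\delta_0=(b/2)v_k$ and $T^{*k}\delta_j=v_{j+k}$ for $j\ge1$. The squared Hilbert–Schmidt norm of $T^{*k}$ is therefore at most $b^2/2+2n\le b^2$. Pairing $\sum_kT^k\rho_k$ with $\delta_0$ gives the claim. ∎

This proposition and Theorem 3.1(c) both apply to actual KMD errors, because every sequence is a limit of rescaled KMD residuals.

**Lemma 3.5.** *Given $T$ and $\rho_0,\dots,\rho_{n-1}$, let $T'=\kappa R_0\oplus T$, where $R_0$ is the unweighted shift on $\ell^2(\mathbb Z)$. For small $\epsilon>0$, there are a dictionary and an observable for $T'$ whose residuals, ordered as in (2.3), are $0\oplus\epsilon\rho_k+O(\epsilon^2)$. If $T$ is a Koopman operator on $L^2$, then so is $T'$.*

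*Proof.* Put $\phi_0=0$ and $\phi_{j+1}=T\phi_j-\rho_{n-1-j}$. Take $\psi_j=\kappa^j\delta_j\oplus\epsilon\phi_j$ for $0\le j\le n$, and $g=\psi_0$. For $j<n$,
$$
T'\psi_j=\psi_{j+1}+\epsilon(0\oplus\rho_{n-1-j}),\qquad \mathcal P(0\oplus\rho_{n-1-j})=O(\epsilon).
$$
Induction gives $g_j=\psi_j+O(\epsilon^2)$, which proves the first claim. For the second, $\kappa R_0$ is a Koopman operator as in the proof of Theorem 3.1(c), and direct sums correspond to disjoint unions of systems. ∎

## 4. Optimal error bounds on a general Hilbert space

By Proposition 3.4, inequality (3.2) does not extend to all operators. We now compute the best bound that does, using the full one-step matrices.

### 4.1. The worst error consistent with the data

Let $g\in\mathcal H$ be arbitrary, and let $\mathbf J$ be the Gram matrix of
$$
\psi_1,\dots,\psi_N,\ T\psi_1,\dots,T\psi_N,\ g. \tag{4.1}
$$
A *forecast* $h$ is a linear combination of these vectors with fixed coefficients, such as $(\mathcal PT)^n\mathcal Pg$. A *realization* of $\mathbf J$ is any Hilbert space with an operator $T$ and vectors $\psi_i,g$ for which (4.1) has Gram matrix $\mathbf J$.

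Let $\beta_1,\dots,\beta_s$ be arbitrary positive numbers, and put $\beta_0=1$. Define
$$
\mathcal W(\mathbf J,\beta)=\sup\{\|T^ng-h\|:\ \text{realizations of }\mathbf J\text{ with }\|T^k\|\le\beta_k\text{ for }1\le k\le s\}.
$$
We assume that the true system satisfies these bounds. Every rigorous error bound computed from $\mathbf J$ and $\beta$ on a general Hilbert space is at least $\mathcal W$. This includes every such majorant of (2.2).

For $j\ge-1$, let $\mathcal E_j$ be the space of pairs $v=(\mathbf p,p_0)\in\mathbb C^N[z]\times\mathbb C[z]$ with $\deg\mathbf p\le j+1$ and $\deg p_0\le j+n$. Such a pair stands for $\sum_{i=1}^Np_i(T)\psi_i+p_0(T)g$. The vectors (4.1) and the error $T^ng-h$ correspond to fixed elements of $\mathcal E_0$. We write $v_{\rm err}$ for the error.

For $\ell\ge s-1$, let $\Omega_\ell(\mathbf J,\beta)^2$ be the maximum of $\|v_{\rm err}\|_\Gamma^2$ over positive semidefinite Hermitian forms $\Gamma$ on $\mathcal E_\ell$ that reproduce $\mathbf J$ and satisfy
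$$
\|z^kv\|_\Gamma^2\le\beta_k^2\|v\|_\Gamma^2\qquad(v\in\mathcal E_{\ell-k},\ 1\le k\le s). \tag{4.2}
$$
This is a semidefinite program in one matrix of order $(N+1)\ell+2N+n+1$. The constraint with $k=1$ bounds all diagonal entries, so the feasible set is compact.

**Theorem 4.1 (Optimal certificate).** *Let $\ell\ge s-1$, and put*
$$
\sigma=\max_{i,j\ge0,\ i+j\le s}\frac{\beta_i\beta_j}{\beta_{i+j}}\ge1 .
$$

*(a) The true error satisfies $\|T^ng-h\|\le\mathcal W(\mathbf J,\beta)\le\Omega_\ell(\mathbf J,\beta)$.*

*(b) There is a finite-dimensional realization of $\mathbf J$ whose error equals $\Omega_\ell(\mathbf J,\beta)$ and whose operator satisfies*
$$
\|\tilde T^k\|\le\sigma^{k/(\ell+1)}\beta_k\qquad(1\le k\le s).
$$
*In particular, $\|\tilde T^k\|\le(1+\epsilon)\beta_k$ once $\ell+1\ge s\ln\sigma/\ln(1+\epsilon)$. If $\sigma=1$, then $\Omega_\ell=\mathcal W$.*

*(c) As $\ell\to\infty$, $\Omega_\ell(\mathbf J,\beta)$ decreases to $\mathcal W(\mathbf J,\beta)$.*

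The obstacle is that a partially defined operator can obey several power bounds without having an extension that obeys them. For example, on $\mathbb C^4$ let $T\delta_1=2(\delta_2\cos\theta+\delta_4\sin\theta)$ and $T\delta_2=2\delta_3$, with $\theta>0$ small. The bounds $\beta_1=2$ and $\beta_2=1$ hold wherever the powers are defined. Yet every extension of norm $2$ has $\|T^2\delta_1\|\ge4\cos\theta-4\sin\theta>1$. The next lemma shows that the loss is small if the operator can be iterated often enough.

**Lemma 4.2 (Cyclic extension).** *Let $H_{-1}\subset H_0\subset\dots\subset H_\ell$ be finite-dimensional Hilbert spaces, with $\ell\ge s-1$. Let $T:H_{\ell-1}\to H_\ell$ be linear, with $TH_{j-1}\subset H_j$ for $0\le j\le\ell$. Suppose that $\|T^kv\|\le\beta_k\|v\|$ on $H_{\ell-k}$ for $1\le k\le s$.*

*Then there are an operator $\tilde T$ on $\tilde H=H_0\oplus\dots\oplus H_\ell$ and an isometry $\iota:H_0\to\tilde H$ such that $\tilde T\iota=\iota T$ on $H_{-1}$ and $\|\tilde T^k\|\le\sigma^{k/(\ell+1)}\beta_k$ for $1\le k\le s$.*

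*Proof.* Let $\lambda=\sigma^{1/(\ell+1)}$, and let $\Pi$ be the orthogonal projection of $H_\ell$ onto $H_{-1}$. Define
$$
\tilde T(v_0,\dots,v_\ell)=(\lambda^{-\ell}T\Pi v_\ell,\ \lambda Tv_0,\dots,\lambda Tv_{\ell-1}),\qquad\iota v=c\,(v,\lambda v,\dots,\lambda^\ell v),
$$
where $c>0$ makes $\iota$ isometric. Substitution gives $\tilde T\iota v=\iota Tv$ for $v\in H_{-1}$.

The operator $\tilde T^k$ permutes the orthogonal summands cyclically, so its norm is the largest norm of a block. Consider the block starting from $H_j$. If $j+k\le\ell$, it equals $\lambda^kT^k$ and has norm at most $\lambda^k\beta_k$.

Otherwise, since $k\le\ell+1$, the block passes from $H_\ell$ to $H_0$ exactly once. With $i=\ell-j$, it equals $\lambda^{k-1-\ell}T^{k-i}\Pi T^i$. Since $H_{-1}\subset H_{\ell-(k-i)}$, its norm is at most
$$
\lambda^k\sigma^{-1}\beta_{k-i}\beta_i\le\lambda^k\beta_k . \qquad∎
$$

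*Proof of Theorem 4.1.* (a) Every realization obeying the power bounds defines a feasible form, by evaluating the polynomials at $T$.

(b) Let $\Gamma$ be a maximizer. Let $H_\ell$ be $\mathcal E_\ell$ modulo the null space of $\Gamma$, and let $H_j$ be the image of $\mathcal E_j$. By (4.2) with $k=1$, multiplication by $z$ descends to a map $H_{\ell-1}\to H_\ell$. This map satisfies the hypotheses of Lemma 4.2.

Put $\tilde\psi_i=\iota(\delta_i,0)$ and $\tilde g=\iota(0,1)$. The intertwining relation gives $\tilde T\tilde\psi_i=\iota(z\delta_i,0)$ and $\tilde T^j\tilde g=\iota(0,z^j)$ for $j\le n$. Since $\iota$ is isometric, this realizes $\mathbf J$ with error $\|v_{\rm err}\|_\Gamma=\Omega_\ell$.

(c) Restriction preserves feasibility, so $\Omega_\ell$ is nonincreasing. Each matrix entry of the maximizers is bounded independently of $\ell$. A diagonal subsequence therefore converges to a positive semidefinite form on $\bigcup_j\mathcal E_j$ that reproduces $\mathbf J$ and satisfies (4.2) for all $v$. After taking the quotient and completing, multiplication by $z$ is a realization that obeys the power bounds and has error $\lim_\ell\Omega_\ell$. Together with (a), this proves (c). ∎

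> **Algorithm 4.1.** Certified forecast error on a general Hilbert space.
>
> **Input:** $\mathbf J$, a forecast $h$, the horizon $n$, bounds $\beta_1,\dots,\beta_s$, and $\epsilon>0$.
> 1. Set $\ell+1=\max\{s,\lceil s\ln\sigma/\ln(1+\epsilon)\rceil\}$.
> 2. Solve the semidefinite program defining $\Omega_\ell$.
>
> **Output:** A bound $\Omega_\ell$ that no certificate valid under the power bounds $(1+\epsilon)\beta_k$ can improve.

### 4.2. Pointwise bounds and extremal systems

On an RKHS, take $g=\mathfrak K_{x_0}$. Every entry of $\mathbf J$ is then a kernel evaluation. Since $f(x_n)=\langle f,T^ng\rangle$, Theorem 4.1 gives
$$
|f(x_n)-\langle f,h\rangle|\le\|f\|\,\Omega_\ell(\mathbf J,\beta)\qquad(f\in\mathcal H). \tag{4.3}
$$
This includes the initialization error.

The realization in Theorem 4.1(b) is itself a system of this kind. Take $\mathcal X=\tilde H$, $\mathfrak K(x,y)=\langle x,y\rangle$, $F=\tilde T$, $x^{(i)}=\tilde\psi_i$ and $x_0=\tilde g$. The map $x\mapsto\mathfrak K_x$ is a unitary that intertwines $\tilde T$ and $\mathcal K^*$. Hence (4.3) is an equality for some $f\ne0$. For a fixed kernel, additional structure may permit smaller bounds.

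The next result treats a single norm bound, where $\Omega_0=\mathcal W$.

**Proposition 4.3.** *Let $s=1$ and $\beta_1=\kappa$.*

*(i) If $\kappa=1$ and $\mathbf L=\mathbf G$, then $\Omega_0$ is attained on $L^2$ by a rotation of a torus.*

*(ii) For $g\in\mathcal V_N$ and the KMD forecast, $E_n^{\rm fo}\le(\sum_k\kappa^{2k}\|\rho_k\|^2)^{1/2}\le\Omega_0$.*

*Proof.* (i) Let $T$ attain $\Omega_0$, and let $U$ be a unitary dilation of $T$. Since $\|T\psi_i\|=\|\psi_i\|$, we have $U\psi_i=T\psi_i$. Also, $T^ng-h$ is a projection of $U^ng-h$. Thus $U$ attains $\Omega_0$ too.

The restriction of $U$ to $\operatorname{span}\{\psi_i,g,\dots,U^{n-1}g\}$ extends to a unitary on the finite-dimensional space $\operatorname{span}\{\psi_i,U\psi_i,g,\dots,U^ng\}$. Let its eigenvalues be $e^{\mathrm i\theta_j}$. Sending an orthonormal eigenbasis to the functions $e^{\mathrm ix_j}$ embeds this unitary in the Koopman operator of $x\mapsto x+\theta$.

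(ii) The first inequality holds because $\|\mathcal PT\|\le\kappa$. For the second, define on $\mathcal H\oplus\mathcal H\oplus\cdots$
$$
T'(v_0,v_1,\dots)=(T\mathcal Pv_0,\ \kappa(I-\mathcal P)v_0,\ \kappa v_1,\dots).
$$
This realizes $\mathbf J$, has norm at most $\kappa$, and has error $(\rho_0,\kappa\rho_1,\dots,\kappa^{n-1}\rho_{n-1},0,\dots)$. ∎

Under a norm bound, the first-order estimate is therefore always a *lower* bound for the worst error consistent with the data.

## 5. Finitely many snapshots

Let $\omega$ be a probability measure, and draw $x^{(1)},\dots,x^{(M)}$ independently from it. Let $\mathbf v(x)$ be the row of values of the functions (4.1). Put
$$
\hat{\mathbf J}=\frac1M\sum_{i=1}^M\mathbf v(x^{(i)})^*\mathbf v(x^{(i)}),\qquad B=\operatorname*{ess\,sup}_x\mathbf v(x)\mathbf J^\dagger\mathbf v(x)^*,
$$
and assume that $B<\infty$. Write $\hat\Phi$ for $\Phi$ computed with the empirical inner product.

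**Corollary 5.1.** *Let $\epsilon,\eta\in(0,1)$ and $\gamma=\sqrt{(1+\epsilon)/(1-\epsilon)}$. Suppose that $M\ge3B\epsilon^{-2}\ln((4N+2)/\eta)$. With probability at least $1-\eta$,*
$$
\Phi(\beta\rho)\le\frac{\hat\Phi(\beta\rho)}{\sqrt{1-\epsilon}}\le\gamma\,\Phi(\beta\rho),\qquad\|\mathcal K^ng-h\|\le\frac{\Omega_\ell(\hat{\mathbf J},(\gamma\beta_k)_{k=1}^s)}{\sqrt{1-\epsilon}} .
$$
*These hold simultaneously for all horizons, all forecasts $h$, and the residuals of all sequences $g_j\in\mathcal V_N$, including those computed from the sample.*

*Proof.* We use the matrix Chernoff inequality [19, Theorem 1.1]. If independent positive semidefinite $p\times p$ matrices have norm at most $c$ and their sum has mean $I$, then the sum has spectrum in $[1-\epsilon,1+\epsilon]$, except with probability at most $2pe^{-\epsilon^2/(3c)}$.

Almost surely, $\mathbf v$ annihilates $\ker\mathbf J$. Apply the inequality on $\operatorname{ran}\mathbf J$, after normalizing by $\mathbf J^{-1/2}$, with $c=B/M$. With probability at least $1-\eta$, this gives
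$$
(1-\epsilon)\mathbf J\preceq\hat{\mathbf J}\preceq(1+\epsilon)\mathbf J .
$$
On this event, there is a positive operator $C$ on $L^2$ with $(1-\epsilon)I\preceq C^2\preceq(1+\epsilon)I$ that maps (4.1) to vectors with Gram matrix $\hat{\mathbf J}$.

Then $\hat\Phi(\beta\rho)=\Phi(C\beta\rho)$, so the first claim follows from Lemma 3.2(iii). The operator $C\mathcal KC^{-1}$ realizes $\hat{\mathbf J}$ with power bounds $\gamma\beta_k$ and error $C(\mathcal K^ng-h)$. The second claim follows from Theorem 4.1(a). ∎

## 6. Examples

### 6.1. A circle rotation

Let $F(x)=x+\theta$ on the circle with normalized Lebesgue measure, where $0<\theta<\pi/2$ and $n\theta\le\pi$. Take the single dictionary function $g=\sqrt2\cos x$, and take $s=\beta_1=1$. Then $\mathbf G=\mathbf L=1$, $\mathbf K=\cos\theta$, $d_k=\sin k\theta$, and
$$
\|e_n\|^2=1+\cos^{2n}\theta-2\cos^n\theta\cos n\theta .
$$
In any unitary realization, consecutive iterates of $g$ are at spherical distance $\theta$. Hence $\operatorname{Re}\langle T^ng,g\rangle\ge\cos n\theta$, and Proposition 4.3(i) gives $\Omega_0=\|e_n\|$ exactly. For fixed $n$ and $\theta\to0$, the bounds compare as follows.

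| Quantity | Leading term |
|---|---|
| True error, and $\Omega_0$ | $n\theta$ |
| First bound in (2.2) | $\sqrt{n(n+1)(2n+1)/6}\;\theta$ |
| Second bound in (2.2) | $n(n+1)\theta/2$ |
| First-order estimate $E_n^{\rm fo}$ | $\sqrt n\,\theta$ |

In this limit, (2.2) is too large by a factor exceeding $\sqrt{n/3}$, while its computable version is too small by a factor $\sqrt n$.

### 6.2. Oscillating residuals

Let $n\ge2$ be a power of two. The Rudin–Shapiro signs $\varsigma_k=\pm1$ satisfy $|\sum_{k<n}\varsigma_kz^k|\le\sqrt{2n}$ on the unit circle [15]. Take $\kappa=1$ and nondecreasing bounds $\beta_k\ge1$, with $\beta_{n-1}$ at most a fixed power of $n$. Let $\rho_k=\varsigma_kf/\beta_k$, where $\|f\|=1$. By Lemma 3.5, this sequence is a limit of rescaled KMD residuals.

The triangle inequality (2.4) gives the bound $n$. Theorem 3.1(a) gives
$$
4\Lambda\sqrt{2n}=O(\sqrt n\log^2n)
$$
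for every Koopman operator on $L^2$ obeying these power bounds.

For $\beta_k=2\sqrt n$, Proposition 3.4 provides a Hilbert space operator with the same power bounds and error at least $(n-1)/2$. No argument valid for all Hilbert space operators can therefore produce this improvement from the residuals and power bounds.

## 7. Conclusion

The multi-step KMD error can be certified from the one-step matrices and bounds on the powers of the operator, without a first-order approximation. On $L^2$, the worst error for given residuals is $\Phi(\beta\rho)$ up to logarithmic factors. On a general Hilbert space it can be polynomially larger, and Theorem 4.1 computes the optimal bound up to an arbitrarily small relaxation of the power bounds.

The bounds $\beta_k$ must be known in advance, as they are for measure-preserving systems. Since (2.2) uses information about the true iterates, it can be smaller than our certificates for particular systems. The factor $4\Lambda$ makes Theorem 3.1(a) mainly a long-horizon result, and we do not know the optimal powers of the logarithms. We also do not know whether the rate $\sigma^{k/(\ell+1)}$ in Theorem 4.1 is optimal. The numerical performance of the two algorithms remains to be studied.
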